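\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\If}{\widetilde{I}_f}
\newcommand{\Dm}{\mathsf{D_m}(f)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\TM}{\mathsf{M}}

\title{On the Inapproximability of Inequalities\\ for Mutual $f$-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abin and Gohari recently found new generators $f$ whose mutual $f$-information $\If(X;Y)=D_f(p_{XY}\|p_Xp_Y)$ is subadditive. We ask whether the inequalities that such measures satisfy on arbitrarily many random variables can be determined, at least approximately. We assume that $f$ is continuous on $[0,\infty)$ and has a continuous positive second derivative on $(0,\infty)$. When $D_f$ is bounded, as for the Hellinger and Jensen--Shannon divergences, no algorithm can distinguish a valid weighted subadditivity bound from one that fails by almost the whole range of $D_f$. Consequently, the region of achievable informations cannot be computed to a certain fixed accuracy, and the alphabet sizes needed to reach that accuracy have no computable bound. We also prove undecidability of linear inequalities, with a constant margin, for generators of power growth $\alpha>1$ and for every generator that satisfies the Abin--Gohari condition. For Shannon information, we obtain an almost maximal gap when one variable is required to be a uniform bit. The proofs turn approximate independence and sufficiency relations among classical random variables into strategies for a nonlocal game, and then use $\mathrm{MIP}^*=\mathrm{RE}$.
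\end{abstract}

\section{Introduction}

An information measure is useful in converse proofs to the extent that we know its inequalities. For Shannon information, many of these can be generated by linear programming~\cite{yeung}, and more can be obtained by adjoining auxiliary variables~\cite{zy}. The $f$-divergences $D_f(p\|q)=\sum_x q(x)f(p(x)/q(x))$ of~\cite{ali,csiszar} supply a large family of alternatives,
\[
\If(X;Y)\triangleq D_f(p_{XY}\|p_Xp_Y),
\]
all of which obey data processing. Polyanskiy and Wu~\cite[Section~7.8]{pw} asked for further generators satisfying
\begin{equation}\label{eq:sub}
\If(X;YZ)\le \If(X;Y)+\If(X;Z)\qquad\text{whenever }Y\to X\to Z,
\end{equation}
and Abin and Gohari~\cite{ag} constructed several families of them. Wang and Gohari~\cite{wg} introduced the non-negative conditional quantity
\begin{equation}\label{eq:cond}
\If(X;Y|Z)\triangleq \If(X;YZ)-\If(X;Z)
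\end{equation}
and derived a counterpart of the Zhang--Yeung inequality. For a related variational notion of information, subadditivity can often be checked on binary alphabets~\cite{class}.

These results suggest building a calculus for $\If$. It would consist of a systematic source of inequalities for any number of variables, together with cardinality bounds for testing them. In this paper, we show that for broad classes of generators no such calculus can be complete, even if a fixed positive error is tolerated.

\subsection*{Bounded generators}

We consider bounds of the form
\begin{equation}\label{eq:bound}
\If(X_{\mathcal S};X_{\mathcal T})\le\sum_j\beta_j\,\If(X_{\mathcal S_j};X_{\mathcal T_j}|X_{\mathcal R_j}),\qquad \beta_j\ge0,
\end{equation}
with no constraint on the joint distribution. The basic example is $I(X;YZ)\le I(X;Y)+I(X;Z)+I(Y;Z|X)$, in which the Markov hypothesis of~\eqref{eq:sub} has become a penalty term.

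Suppose that $f$ is regular (Definition~\ref{def:reg}) and that $D_f$ has a finite supremum $\Dm$. The amount by which~\eqref{eq:bound} can fail then lies in $[0,\Dm]$. Theorem~\ref{thm:bounded} shows that it is undecidable whether this amount is zero or almost $\Dm$, even when $\sum_j\beta_j$ is at most a constant. Hence the compact region of achievable $f$-informations of $n$ variables cannot be computed to within some $\delta>0$ that does not depend on $n$. In particular, no algorithmically generated hierarchy of linear outer bounds converges to it for all $n$.

\subsection*{Unbounded generators and Shannon information}

Theorem~\ref{thm:unbounded} gives undecidability with a constant margin for linear inequalities in two classes of unbounded regular generators. The first contains every generator that satisfies the sufficient condition of~\cite[Theorem~1]{ag}. It also contains $t\log t+\epsilon(\sqrt t-1)^2$ for every $\epsilon>0$. The second contains the power divergences of order $\alpha>1$, including $\chi^2$.

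For Shannon information we fix the law of one variable. Let $X_0$ be a uniform bit, and let $\Phi$ be a non-negative combination of conditional mutual informations. The single-letter expression
\[
\sup_{p(x_1,\dots,x_n|x_0)}\ \bigl\{I(X_0;X_1\cdots X_n)-\Phi\bigr\}
\]
lies between zero and one bit. Theorem~\ref{thm:shannon} shows that no algorithm can tell whether it is zero or almost one bit. Thus a bounded single-letter expression without any Markov constraint need not be computable in the sense discussed by K\"orner~\cite{korner}.

\subsection*{Related work and organization}

For Shannon entropy, conditional information inequalities are undecidable~\cite{li,ky}, and so is membership in the almost entropic cone~\cite{yashfe}. Recent preprints address the undecidability of unconditional linear inequalities~\cite{bag1,bag2} and of questions about linear images and sections of the entropy cone~\cite{images}. Undecidability of an exact question does not by itself prevent approximation to any prescribed accuracy. A small violation of a Shannon inequality can be magnified by taking independent copies, but this device is unavailable for a bounded divergence or a one-bit source. We know of no earlier inapproximability result for regions of mutual $f$-information.

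Our source of hardness is the theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}. The main new step is Theorem~\ref{thm:sound}, which converts every projection game of small entangled value into an inequality valid for all classical random variables. Its proof decodes short lists of answers from an orthogonal expansion~\cite{es}. This idea is due to H{\aa}stad~\cite{hastad}. Operator versions appear in~\cite{ms,tv} and in unpublished work of O'Donnell and Yuen cited there. In the other direction, we use the familiar fact that information is locally Euclidean under weak dependence~\cite{bz}.

Section~II states the results for $\If$, and Section~III treats Shannon information. Section~IV describes the construction common to both. The proofs are collected in the appendices.

\subsection*{Notation}

Logarithms are natural, and $I$ denotes Shannon mutual information. Alphabets are finite except in an intermediate Gaussian model, which is later quantized. We write $[k]=\{1,\dots,k\}$ and $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$. The subscripts ${<}i$ and $\setminus i$ select the indices smaller than $i$ and different from $i$. An empty tuple is a constant. For a random variable $Y$, $\ket{Y}$ is the unit vector $(\sqrt{p_Y(y)})_y$. The Hellinger information is
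\[
h(X;Y)\triangleq\bigl\|\ket{XY}-\ket X\otimes\ket Y\bigr\|^2 .
\]
It is the mutual $f$-information of $f(t)=(\sqrt t-1)^2$, and it satisfies $h\le I$.

\section{Mutual $f$-Information}

\begin{definition}\label{def:reg}
A continuous function $f:[0,\infty)\to\mathbb R$ with $f(1)=0$ is \emph{regular} if it is twice continuously differentiable on $(0,\infty)$ with $f''>0$. It is a \emph{bounded generator} if
\[
\Dm\triangleq f(0)+\lim_{t\to\infty}\frac{f(t)}{t}<\infty .
\]
In that case $0\le\If\le\Dm$.
\end{definition}

\begin{definition}
A \emph{subadditivity bound} is an inequality of the form~\eqref{eq:bound}, with index sets in some $[n]$ and rational $\beta_j\ge0$. Its \emph{weight} is $\sum_j\beta_j$. An inequality is \emph{valid} if it holds for all random variables $X_1,\dots,X_n$ on finite alphabets.
\end{definition}

\begin{theorem}\label{thm:bounded}
Let $f$ be a regular bounded generator and let $\eta>0$. There are a constant $w$ and an algorithm that maps each Turing machine $\TM$ to a subadditivity bound $\If(X_{\mathcal S};X_{\mathcal T})\le\Phi_{\TM}$ of weight at most $w$ such that:
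\begin{enumerate}
\item if $\TM$ does not halt, the bound is valid;
\item if $\TM$ halts, some random variables satisfy $\If(X_{\mathcal S};X_{\mathcal T})\ge\Dm-\eta$ and $\Phi_{\TM}\le\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

Let $\mathcal K_{f,n}$ be the closure of the set of all vectors $(\If(X_{\mathcal S};X_{\mathcal T}))_{\mathcal S,\mathcal T\subseteq[n]}$. Distances between such vectors are measured in the maximum norm.

\begin{corollary}\label{cor:region}
For every regular bounded generator $f$ there is $\delta>0$ with the following properties.
\begin{enumerate}
\item No algorithm, given $n$, outputs a finite set of rational vectors within Hausdorff distance $\delta$ of $\mathcal K_{f,n}$.
\item Let $N(n)$ be the least integer such that every point of $\mathcal K_{f,n}$ is within $\delta$ of a vector realized on alphabets of size $N(n)$. Then $N(n)$ is finite, but it has no computable upper bound.
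\item For every recursively enumerable list of valid rational affine inequalities, there are $n$ and a vector that satisfies all listed inequalities in $n$ variables and lies at distance more than $\delta$ from $\mathcal K_{f,n}$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

For an unbounded generator, a margin is meaningful only if the coefficients and the informations are both controlled. The next theorem controls both.

\begin{theorem}\label{thm:unbounded}
Let $f$ be regular, and assume one of the following:
\begin{enumerate}
\item[(a)] $tf''(t)$ has a finite positive limit as $t\to\infty$ and is not constant on $[1,\infty)$;
\item[(b)] for some $\alpha>1$, the ratio $f(t)/t^\alpha$ lies between two positive constants for all large $t$.
\end{enumerate}
There are $\delta>0$ and an algorithm that maps each Turing machine $\TM$ to an expression $\Lambda_{\TM}=\sum_jc_j\If(X_{\mathcal S_j};X_{\mathcal T_j})$, with rational $c_j$ and $\sum_j|c_j|\le1$, such that:
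\begin{enumerate}
\item if $\TM$ does not halt, the inequality $\Lambda_{\TM}\ge0$ is valid;
\item if $\TM$ halts, some random variables satisfy $\Lambda_{\TM}\le-\delta$ and $\If(X_{\mathcal S_j};X_{\mathcal T_j})\le1/\delta$ for all $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unbounded}.
\end{proof}

\begin{example}\label{ex:list}
The theorems apply to the following generators.
\begin{enumerate}
\item Theorem~\ref{thm:bounded} covers the Hellinger generator $(\sqrt t-1)^2$, the Le Cam generator $(t-1)^2/(t+1)$, the Jensen--Shannon generator $t\log t-(t+1)\log\frac{t+1}{2}$, and $1-t^\alpha$ for $0<\alpha<1$.
\item Theorem~\ref{thm:unbounded}(a) covers every $f$ satisfying the hypotheses of~\cite[Theorem~1]{ag}, as verified in Appendix~\ref{app:example}. One such generator is $t\log t+\frac23(\sqrt t-1)^2$.
\item Theorem~\ref{thm:unbounded}(b) covers $t^\alpha-1$ for every $\alpha>1$.
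\end{enumerate}
\end{example}

\begin{remark}
The algorithms depend on $f$ only through finitely many rational constants, so $f$ need not be computable. The number of variables grows with $\TM$. We make no claim of undecidability for a fixed number of variables, or for the single inequality~\eqref{eq:sub}.
\end{remark}

\section{Shannon Information with a Binary Source}

For $f(t)=t\log t$, the quantity~\eqref{eq:cond} is the usual conditional mutual information.

\begin{theorem}\label{thm:shannon}
Let $X_0$ be a uniform bit and let $\eta>0$. There are a constant $w$ and an algorithm that maps each Turing machine $\TM$ to an integer $n$ and a non-negative rational combination $\Phi_{\TM}$, of weight at most $w$, of conditional mutual informations among $X_0,\dots,X_n$ such that:
\begin{enumerate}
\item if $\TM$ does not halt, then $I(X_0;X_{[n]})\le\Phi_{\TM}$ for all $X_1,\dots,X_n$;
\item if $\TM$ halts, some $X_1,\dots,X_n$ satisfy $I(X_0;X_{[n]})\ge\log2-\eta$ and $\Phi_{\TM}\le\eta$.
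\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:shannon}.
\end{proof}

\begin{remark}
On fixed alphabets, the maximum of $I(X_0;X_{[n]})-\Phi_{\TM}$ can be computed to any accuracy. Taking $\eta<\frac18\log2$, we see that no computable cardinality bound on the auxiliary variables always brings this maximum within half a bit of the supremum.
\end{remark}

\begin{remark}
Our proof needs the uniform bit. It does not settle whether the almost entropic cone itself can be approximated. The other classical subadditive generator, $(t-1)\log t$, is infinite at zero and is not covered.
\end{remark}

\section{From Games to Information Inequalities}

\begin{definition}
A \emph{projection game} with $k$ answers consists of a rational distribution $\pi$ on a finite set $\mathcal X\times\mathcal Y$ of question pairs and maps $\sigma_{xy}:[k]\to[k]$. A \emph{strategy} consists of a unit vector $\psi$ in a tensor product of two finite-dimensional Hilbert spaces and positive semidefinite operators $M^x_a$, $N^y_b$ on the two factors, with $\sum_aM^x_a=\mathrm{Id}$ and $\sum_bN^y_b=\mathrm{Id}$. Its winning probability is
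\[
\E_\pi\sum_{a\in[k]}\bigl\langle\psi,(M^x_a\otimes N^y_{\sigma_{xy}(a)})\psi\bigr\rangle .
\]
The \emph{value} of the game is the supremum of this probability. A strategy is \emph{perfect} if its operators are projections and it wins with probability one.
\end{definition}

Classical randomized strategies are a special case. We use the following known result.

\begin{theorem}[\cite{mip,dong,cm,dsv}]\label{thm:mip}
For every $\omega>0$ there are an integer $k$ and an algorithm that maps each Turing machine $\TM$ to a projection game with $k$ answers. The game has a perfect strategy if $\TM$ halts, and it has value at most $\omega$ otherwise.
\end{theorem}

This combines the constant-answer form~\cite{dong} of $\mathrm{MIP}^*=\mathrm{RE}$, the observation~\cite{cm} that its perfect strategies can be oracularized, and the projection and parallel repetition results of~\cite{dsv}. These steps are set out in~\cite[Sections~2.5 and~3.1]{tv}.\footnote{There, some answers of the first player are inadmissible, depending only on her question. By~\cite[Lemma~2.8]{tv}, every question may be assumed to have an admissible answer. Reading each inadmissible answer as a fixed admissible one makes the maps $\sigma_{xy}$ total without changing the value.}

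Fix a projection game. Let $U,V$ be random variables, let $A_{xa}$ ($x\in\mathcal X$, $a\in[k]$) be functions of $U$, and let $B_{yb}$ ($y\in\mathcal Y$, $b\in[k]$) be functions of $V$. Put $A_x=(A_{xa})_a$ and $B_y=(B_{yb})_b$. For each pair $(x,y)$, group these variables into blocks
\[
Z_b=(G_b,B_{yb}),\qquad G_b=(A_{xa}:\sigma_{xy}(a)=b),\qquad b\in[k].
\]
Define a cost and a penalty by
\begin{align}
\mathsf C_f&\triangleq\If(U;V)+\E_\pi\Bigl[\sum_a\If(A_{xa};A_{x,\setminus a}V)+\sum_b\If(B_{yb};B_{y,\setminus b}U)\Bigr],\label{eq:cost}\\
\mathsf P_f&\triangleq\E_\pi\Bigl[\sum_a\If(A_{xa};A_{x,<a})+\sum_b\If(Z_b;Z_{<b})+\If(U;V|B_y)+\If(B_y;U|A_x)\Bigr].\label{eq:pen}
\end{align}
The last two terms in~\eqref{eq:pen} add up to $\If(U;V)-\If(A_x;B_y)$. Thus the penalty vanishes when the components of $A_x$ are independent, the blocks are independent, and $(A_x,B_y)$ retains all the dependence between $U$ and $V$.

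\begin{theorem}\label{thm:sound}
Let $f$ be regular and let $\theta>0$. There is $\omega>0$ such that for every $k$ there is a constant $K$ with the following property. For every projection game with $k$ answers and value at most $\omega$, and for all random variables as above,
\[
h(U;V)\le\theta\,\mathsf C_f+K\,\mathsf P_f .
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lemmas} and~\ref{app:sound}.
\end{proof}

A perfect strategy, on the other hand, produces dependence at no penalty. Its entangled state serves as a cross-covariance matrix.

\begin{lemma}\label{lem:gauss}
Suppose that the game has a perfect strategy, and let $r>0$. There are standard Gaussian vectors $U,V$, jointly Gaussian with $T=\E[UV^\top]$ and $\|T\|_{\mathrm F}=r$, and linear functions $A_{xa}$ of $U$ and $B_{yb}$ of $V$, such that whenever $\pi(x,y)>0$:
\begin{enumerate}
\item the components of $A_x$ are independent, the blocks $Z_b$ are independent, $A_x$ determines $U$, and $B_y$ determines $V$;
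\item the squared canonical correlations of the $2k+1$ pairs in~\eqref{eq:cost} are at most $1/3$, and their total is at most $4r^2$.
\end{enumerate}
The same linear functions have these properties when $T$ is replaced by $-T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

In the inequalities that we construct, the variables $X_i$ are the $A_{xa}$, the $B_{yb}$, and at most eight others. The symbols $U$ and $V$ stand for the tuples of variables on the two sides. The functional relations assumed above are therefore automatic.

\appendix

Adding a multiple of $t-1$ to $f$ changes neither $\If$ nor $\Dm$, and it preserves our hypotheses. We therefore assume that $f'(1)=0$, so that $f\ge0$. We write $\ell(t)=t\log t-t+1$ for the normalized Shannon generator.

\subsection{Three Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:breg}
Let $f$ be regular and $\lambda\ge1$. There is $c_\lambda>0$ such that
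\[
f(t)-f(s)-f'(s)(t-s)\ge c_\lambda(\sqrt t-\sqrt s)^2\qquad\text{for all }t\ge0,\ s\in[1/\lambda,\lambda].
\]
In particular, $h\le\If/c_1$.
\end{lemma}
\begin{proof}
Let $d=1/(2\lambda)$, and let $\mu>0$ be the minimum of $f''$ on $[d,2\lambda]$. The left side is at least $\frac\mu2(t-s)^2$ when $|t-s|\le d$. By convexity, it is at least $\frac{\mu d}2|t-s|$ otherwise. Finally, $(\sqrt t-\sqrt s)^2\le\min\{\lambda(t-s)^2,|t-s|\}$.
\end{proof}

Let $\imath(X;Y)=\log\frac{p(X,Y)}{p(X)p(Y)}$ be the information density, viewed as a random variable under the joint law.

\begin{lemma}\label{lem:tail}
We have $\Pr\{|\imath(X;Y)|>1\}\le7h(X;Y)$. If $X,Y$ are functions of $X',Y'$, respectively, and $\tau\ge1$, then
\[
\Pr\{\imath(X;Y)>\tau,\ \imath(X';Y')\le1\}\le7e^{1-\tau}h(X';Y').
\]
\end{lemma}
\begin{proof}
The first claim holds because $t\le7(\sqrt t-1)^2$ whenever $|\log t|>1$. For the second, put $Q=p_{X'}p_{Y'}$. The probability in question is at most
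\[
e\,Q\{\imath(X;Y)>\tau\}\le e^{1-\tau}\Pr\{\imath(X;Y)>\tau\}.
\]
Now use the first claim and data processing.
\end{proof}

Let $\Pi_Y$ denote the orthogonal projection onto the line spanned by $\ket Y$.

\begin{lemma}\label{lem:anova}
For all $X,Y$,
\[
h(X;Y)\le14\,\bigl\|\bigl((\mathrm{Id}-\Pi_X)\otimes(\mathrm{Id}-\Pi_Y)\bigr)\ket{XY}\bigr\|^2 .
\]
\end{lemma}
\begin{proof}
In $L^2(p_Xp_Y)$, decompose $\xi=\sqrt{p_{XY}/(p_Xp_Y)}$ orthogonally as
\[
\xi(x,y)=\mu+\xi_1(x)+\xi_2(y)+\xi_{12}(x,y),
\]
where $\mu=\E\xi$ and the other terms have mean zero in each of their arguments. The norm in the statement is $\|\xi_{12}\|$.

Since $\E\,\xi(x,Y)^2=1$, the number $u(x)=\E\,\xi(x,Y)=\mu+\xi_1(x)$ lies in $[0,1]$, and
\[
s(x)\triangleq\sqrt{1-u(x)^2}=\|\xi_2+\xi_{12}(x,\cdot)\| .
\]
Put $s_0=\|\xi_2\|$ and $u_0=\sqrt{1-s_0^2}$. Then $|s(x)-s_0|\le\|\xi_{12}(x,\cdot)\|$. Also $s_0\le1/2$, because $s_0^2$ is the variance of a variable with values in $[0,1]$. Hence
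\[
|u(x)-u_0|=|s(x)-s_0|\,\frac{s(x)+s_0}{u(x)+u_0}\le\sqrt3\,\|\xi_{12}(x,\cdot)\| .
\]
It follows that $\|\xi_1\|^2\le\E(u(X)-u_0)^2\le3\|\xi_{12}\|^2$. The same bound holds for $\xi_2$ by symmetry. Therefore
\[
h(X;Y)=2(1-\mu)\le2(1-\mu^2)=2\bigl(\|\xi_1\|^2+\|\xi_2\|^2+\|\xi_{12}\|^2\bigr)\le14\|\xi_{12}\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sound}}\label{app:sound}

In this proof, $\lesssim$ hides only absolute constants. Let $m\ge1$ be an integer to be chosen at the end, and set
\[
\omega=m^{-3},\qquad\tau=1+\log m,\qquad\lambda=\exp\bigl(3k+k^2(\tau+1)\bigr).
\]
Let $Q=p_Up_V$ and $L=p_{UV}/Q$. Then $L_{xy}=\E_Q[L|A_x,B_y]$ is the likelihood ratio of the pair $(A_x,B_y)$. Define
\begin{align*}
\mathsf C_{xy}&=h(U;V)+\sum_ah(A_{xa};A_{x,\setminus a}V)+\sum_bh(B_{yb};B_{y,\setminus b}U),\\
\mathsf N_{xy}&=\sum_ah(A_{xa};A_{x,<a})+\sum_bh(Z_b;Z_{<b}),\\
\rho_{xy}&=\E_Q\bigl(\sqrt L-\sqrt{L_{xy}}\bigr)^2 .
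\end{align*}
Let $\mathsf C,\mathsf N,\rho$ be their averages under $\pi$. By Lemma~\ref{lem:breg}, $\mathsf C\le\mathsf C_f/c_1$ and $\mathsf N\le\mathsf P_f/c_1$.

Call a pair of lists $\mathcal A,\mathcal B\subseteq[k]$ \emph{good} for $(x,y)$ if both have at most $m$ elements and $\sigma_{xy}(\mathcal A)\cap\mathcal B\ne\emptyset$. Players who answer uniformly from a good pair of lists win with probability at least $m^{-2}$. While $(x,y)$ is fixed, we omit it from $A$, $B$ and $\sigma$.

\medskip\noindent\textbf{Step 1: Large likelihood ratios give a classical strategy.} We show that
\begin{equation}\label{eq:step1}
\E_\pi\Pr\{L_{xy}>\lambda\}\le21(\mathsf N+\mathsf C/m).
\end{equation}
Consider the random lists
\[
\mathcal A_x=\{a:\imath(A_{xa};A_{x,\setminus a}V)>1\},\qquad\mathcal B_y=\{b:\imath(B_{yb};B_{y,\setminus b}U)>1\}.
\]
Given $(U,V)$, the first depends only on $x$ and the second only on $y$. For each value of $(U,V)$, they are therefore good for a set of question pairs of $\pi$-measure at most $m^2\omega=1/m$. Lemma~\ref{lem:tail} gives
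\begin{equation}\label{eq:classical}
\E_\pi\Pr\{\imath(U;V)>1\text{ and }(\mathcal A_x,\mathcal B_y)\text{ is good}\}\le7\mathsf C/m .
\end{equation}

Fix $(x,y)$ and let $F_a=(A_{a'}:a'<a,\ \sigma(a')=\sigma(a))$. The chain rule for information densities yields
\begin{align}
\imath(A;B)&=\sum_b\bigl[\imath(G_b;B_b)+\imath(Z_b;Z_{<b})-\imath(G_b;G_{<b})-\imath(B_b;B_{<b})\bigr],\label{eq:chain1}\\
\imath(G_b;B_b)&=\sum_{a:\sigma(a)=b}\bigl[\imath(A_a;F_aB_b)-\imath(A_a;F_a)\bigr].\label{eq:chain2}
\end{align}
We discard three events. Their probabilities are bounded by Lemma~\ref{lem:tail} and data processing.
\begin{enumerate}
\item One of the densities $\imath(Z_b;Z_{<b})$, $\imath(G_b;G_{<b})$, $\imath(B_b;B_{<b})$, $\imath(A_a;F_a)$ exceeds $1$ in absolute value. This has probability at most $21\mathsf N_{xy}$.
\item One of $\imath(A;B)$, $\imath(A_a;F_aB_{\sigma(a)})$, $\imath(B_b;G_b)$ exceeds $\tau$, while the corresponding density $\imath(U;V)$, $\imath(A_a;A_{\setminus a}V)$, $\imath(B_b;B_{\setminus b}U)$ is at most $1$. This has probability at most $7\mathsf C_{xy}/m$.
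\item One of the two lists has more than $m$ elements. By Markov's inequality, this has probability at most $7\mathsf C_{xy}/m$.
\end{enumerate}
Suppose that $L_{xy}>\lambda$ and none of these events occurs. By~\eqref{eq:chain1}, some $b$ has $\imath(G_b;B_b)>k(\tau+1)$. By~\eqref{eq:chain2}, some $a$ with $\sigma(a)=b$ has $\imath(A_a;F_aB_b)>\tau$. Hence $a\in\mathcal A_x$, $b\in\mathcal B_y$ and $\imath(U;V)>1$. The event in~\eqref{eq:classical} thus occurs, and~\eqref{eq:step1} follows.

\medskip\noindent\textbf{Step 2: The square root of $L$ is nearly a function of $(A_x,B_y)$.} Under $Q$, the conditional mean of $(\sqrt L-\sqrt{L_{xy}})^2$ given $(A,B)$ is at most $2L_{xy}$. So the event $L_{xy}>\lambda$ contributes at most $2\Pr\{L_{xy}>\lambda\}$ to $\rho_{xy}$. Since $\lambda\ge\max\{4,m\}$, the event $L_{xy}<1/\lambda$ contributes at most
\[
\frac2\lambda\,Q\{L_{xy}<1/4\}\le\frac8m\,h(A;B).
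\]
For each remaining value of $(A,B)$, Lemma~\ref{lem:breg} bounds the conditional mean by $c_\lambda^{-1}\bigl(\E_Q[f(L)|A,B]-f(L_{xy})\bigr)$. This difference is non-negative for every value of $(A,B)$, and its mean is $\If(U;V)-\If(A;B)$. Together with~\eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\rho\lesssim\mathsf N+\mathsf C/m+\mathsf P_f/c_\lambda .
\end{equation}

\medskip\noindent\textbf{Step 3: An entangled strategy.} The players share the unnormalized state
\[
\Psi=\ket{UV}-\ket U\otimes\ket V,\qquad\|\Psi\|^2=h(U;V).
\]
Let $R_x$ be the matrix with entries $\sqrt{p_{U|A_x}(u|\mathbf a)}$. Its rows are indexed by the points $\mathbf a$ of the product of the alphabets of the $A_{xa}$, and the row is zero when $p(\mathbf a)=0$. The nonzero rows are orthonormal, so $R_x$ is a contraction. Moreover, $R_x\ket U=\ket{A_x}$. On the target space, define mutually orthogonal projections that sum to the identity:
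\[
E^x_{\mathcal A}=\bigotimes_{a\in\mathcal A}(\mathrm{Id}-\Pi_{A_{xa}})\otimes\bigotimes_{a\notin\mathcal A}\Pi_{A_{xa}},\qquad\mathcal A\subseteq[k].
\]
Define $R_y$ and $E^y_{\mathcal B}$ in the same way from $V$ and $B_y$. The operators
\[
M^x_a=\sum_{\mathcal A\ni a}\frac{R_x^\top E^x_{\mathcal A}R_x}{|\mathcal A|},\qquad N^y_b=\sum_{\mathcal B\ni b}\frac{R_y^\top E^y_{\mathcal B}R_y}{|\mathcal B|}
\]
are positive semidefinite, and each family sums to at most the identity. They can therefore be completed to a strategy. Let $\mathsf G_{xy}$ be the sum of $E^x_{\mathcal A}\otimes E^y_{\mathcal B}$ over all good pairs of lists. Since the value is at most $\omega$,
\begin{equation}\label{eq:quantum}
\E_\pi\|\mathsf G_{xy}(R_x\otimes R_y)\Psi\|^2\le m^2\omega\|\Psi\|^2\le\mathsf C/m .
\end{equation}

\medskip\noindent\textbf{Step 4: The strategy detects the dependence.} Fix $(x,y)$ and put
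\[
\Xi=\bigotimes_b\ket{Z_b},\qquad\Omega_b=\Bigl(\bigotimes_{a:\sigma(a)=b}\ket{A_a}\Bigr)\otimes\ket{B_b},\qquad\Omega=\bigotimes_b\Omega_b .
\]
Also put
\[
\nu=\sum_a\sqrt{h(A_a;A_{<a})}+\sum_b\sqrt{h(Z_b;Z_{<b})},\qquad\nu_b=\Bigl\|\ket{G_b}-\bigotimes_{a:\sigma(a)=b}\ket{A_a}\Bigr\|,
\]
and note that $\nu^2\le2k\mathsf N_{xy}$. By the triangle inequality, any tuple satisfies $\|\ket{Y_1\cdots Y_j}-\bigotimes_i\ket{Y_i}\|\le\sum_i\sqrt{h(Y_i;Y_{<i})}$. With data processing, this shows that
\begin{equation}\label{eq:nu}
\|\ket{AB}-\Xi\|\le\nu,\qquad\|\ket A\otimes\ket B-\Omega\|\le\nu,\qquad\sum_b\nu_b\le\nu .
\end{equation}
The entry of $(R_x\otimes R_y)\ket{UV}$ at $(\mathbf a,\mathbf b)$ is $\sqrt{p(\mathbf a)p(\mathbf b)}\;\E_Q[\sqrt L\,|\mathbf a,\mathbf b]$. By Jensen's inequality, this vector is within $\sqrt{\rho_{xy}}$ of $\ket{AB}$. Both lists are empty in the state $\Omega$, so $\mathsf G_{xy}\Omega=0$. Hence
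\begin{equation}\label{eq:upper}
\|\mathsf G_{xy}\Xi\|=\|\mathsf G_{xy}(\Xi-\Omega)\|\le\|\mathsf G_{xy}(R_x\otimes R_y)\Psi\|+\sqrt{\rho_{xy}}+2\nu .
\end{equation}

To bound the left side from below, draw $(\mathcal A,\mathcal B)$ with probability $\|(E^x_{\mathcal A}\otimes E^y_{\mathcal B})\Xi\|^2$. Let $b=\sigma(a)$, and let $Z'$ consist of the components of $Z_b$ other than $A_a$. Then
\[
\Pr\{a\in\mathcal A\}=\|(\mathrm{Id}-\Pi_{A_a})\ket{Z_b}\|^2\le\|\ket{Z_b}-\ket{A_a}\otimes\ket{Z'}\|^2\le h(A_a;A_{\setminus a}V).
\]
Similarly, $\Pr\{b\in\mathcal B\}\le h(B_b;B_{\setminus b}U)$. So the probability that a list has more than $m$ elements is at most $\mathsf C_{xy}/m$.

Because $\Xi$ is a product over blocks, the events $\{b\in\sigma(\mathcal A)\cap\mathcal B\}$, $b\in[k]$, are independent. Let $q_b$ be their probabilities. Then
\begin{equation}\label{eq:lower}
\|\mathsf G_{xy}\Xi\|^2\ge1-\prod_b(1-q_b)-\frac{\mathsf C_{xy}}m\ge\frac12\min\Bigl\{1,\sum_bq_b\Bigr\}-\frac{\mathsf C_{xy}}m .
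\end{equation}
Explicitly, $q_b=\|((\mathrm{Id}-\Pi')\otimes(\mathrm{Id}-\Pi_{B_b}))\ket{Z_b}\|^2$, where $\Pi'$ projects onto $\bigotimes_{a:\sigma(a)=b}\ket{A_a}$. The operator norm of $\Pi'-\Pi_{G_b}$ is at most $\nu_b$. Lemma~\ref{lem:anova} therefore gives $h(G_b;B_b)\le14(\sqrt{q_b}+\nu_b)^2$, and hence $\|\ket{Z_b}-\Omega_b\|^2\lesssim q_b+\nu_b^2$. The inner products of $\ket{Z_b}$ and $\Omega_b$ lie in $[0,1]$, so
\[
\|\Xi-\Omega\|^2\le\min\Bigl\{2,\sum_b\|\ket{Z_b}-\Omega_b\|^2\Bigr\}\lesssim\min\Bigl\{1,\sum_bq_b\Bigr\}+\nu^2 .
\]
By~\eqref{eq:nu}, $h(A;B)\lesssim\|\Xi-\Omega\|^2+\nu^2$. Combining this with~\eqref{eq:lower},~\eqref{eq:upper} and~\eqref{eq:quantum}, we obtain
\begin{equation}\label{eq:step4}
\E_\pi h(A_x;B_y)\lesssim\mathsf C/m+\rho+k\mathsf N .
\end{equation}

Finally, $h(U;V)\le2h(A_x;B_y)+2\rho_{xy}$ by the triangle inequality in $L^2(Q)$. Thus~\eqref{eq:step2} and~\eqref{eq:step4} give
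\[
h(U;V)\lesssim\frac{\mathsf C_f}{c_1m}+\Bigl(\frac k{c_1}+\frac1{c_\lambda}\Bigr)\mathsf P_f .
\]
Choose $m$ so large that the resulting coefficient of $\mathsf C_f$ is at most $\theta$. This choice, and hence $\omega$, depends only on $f$ and $\theta$. The coefficient of $\mathsf P_f$ depends only on $f$, $\theta$ and $k$. \qed

\subsection{The Gaussian Model}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write the state of the perfect strategy as a nonzero matrix $T$, and transpose the projections of the second player. Perfection then says that
\begin{equation}\label{eq:perfect}
M^x_aTN^y_b=0\qquad\text{whenever }\pi(x,y)>0\text{ and }b\ne\sigma_{xy}(a).
\end{equation}
Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ makes all these matrices real. Tensor them with a large identity matrix and rescale $T$, so that $\|T\|_{\mathrm F}=r$ and $T$ has operator norm at most $1/2$. Let $U,V$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $T$. Set $A_{xa}=M^x_aU$ and $B_{yb}=N^y_bV$.

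The projections belonging to one question are mutually orthogonal and sum to the identity. With~\eqref{eq:perfect}, this proves the first assertion.

The canonical correlations of $(U,V)$ are the singular values of $T$. For the pair $(A_{xa};A_{x,\setminus a}V)$, we may replace $V$ by $V'=V-T^\top(\mathrm{Id}-M^x_a)U$. Then $A_{x,\setminus a}$ is independent of $(A_{xa},V')$, the covariance of $V'$ is at least $\frac34\mathrm{Id}$, and $\E[A_{xa}V'^\top]=M^x_aT$. So the squared canonical correlations are at most $1/3$, and their sum is at most $\frac43\|M^x_aT\|_{\mathrm F}^2$. The pairs involving $B_{yb}$ are symmetric. The total is at most $(1+\frac43+\frac43)r^2\le4r^2$. Nothing above depends on the sign of $T$.
\end{proof}

We record four facts about this model.

\emph{Cost.} A canonical correlation $\varrho$ with $\varrho^2\le1/3$ contributes $-\frac12\log(1-\varrho^2)\le\varrho^2$ to Shannon information. Hence the Shannon cost satisfies
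\begin{equation}\label{eq:shcost}
\mathsf C_\ell\le4r^2 .
\end{equation}

\emph{Large $r$.} Suppose that the cross-covariance is $sT$ with $s\in\{-1,0,1\}$. The singular value decomposition shows that
\begin{equation}\label{eq:test}
\E[U^\top TV]=sr^2,\qquad\operatorname{Var}(U^\top TV)\le2r^2 .
\end{equation}
By Chebyshev's inequality, this statistic identifies $s$ with error probability at most $8/r^2$, in every dimension.

\emph{Small correlations.} Let $f$ be regular with at most polynomial growth. For a jointly Gaussian pair $(X,Y)$ whose squared canonical correlations sum to $s^2$,
\begin{equation}\label{eq:local}
\If(X;Y)=\bigl(\tfrac12f''(1)+o(1)\bigr)s^2\qquad\text{as }s\to0,\text{ uniformly in the dimension.}
\end{equation}
Indeed, Mehler's formula gives an orthogonal expansion $L-1=\sum_{j\ge1}L_j$ of the likelihood ratio under the product law. Here $L_j$ is a polynomial of degree $2j$, $\|L_1\|_2=s$, and $\|L_j\|_2\le s^j$. For $p\ge2$, hypercontractivity~\cite[Chapter~5]{janson} gives $\|L_j\|_p\le(p-1)^js^j$. Thus $\|L-1\|_2^2=s^2+O(s^4)$ and $\|L-1\|_p=O(s)$. Fix $p>2$ exceeding the growth exponent of $f$. For every $\epsilon>0$ there is $C_\epsilon$ with
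\[
|f(t)-\tfrac12f''(1)(t-1)^2|\le\epsilon(t-1)^2+C_\epsilon|t-1|^p\qquad(t\ge0),
\]
and~\eqref{eq:local} follows.

\emph{Quantization.} Quantize each individual Gaussian variable by an increasing sequence of finite partitions that generates the Borel sets. Replace $U$ and $V$ by the corresponding tuples. Every information term converges to its Gaussian value: data processing gives the upper bound, and martingale convergence with Fatou's lemma gives the lower bound. All Gaussian values used below are finite. Hence strict inequalities proved in the Gaussian model also hold for some variables on finite alphabets.

\subsection{Proofs of Theorem~\ref{thm:bounded} and Corollary~\ref{cor:region}}\label{app:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
A regular bounded generator satisfies $f(t)\le C(\sqrt t-1)^2$ for some integer $C$. Thus $\If\le Ch\le CI$.

The $f$-divergence between Bernoulli laws with parameters tending to $1$ and $0$ tends to $\Dm$. By~\eqref{eq:test} and data processing, we can therefore fix $r$, depending only on $f$ and $\eta$, so that $\If(U;V)>\Dm-\eta$ in every model given by Lemma~\ref{lem:gauss}.

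Fix a rational $\theta>0$ with $4C^2\theta r^2<\eta$. Take $\omega$ from Theorem~\ref{thm:sound}, then $k$ and the games from Theorem~\ref{thm:mip}, and then an integer $K$ from Theorem~\ref{thm:sound}. With $U=(A_x)_x$ and $V=(B_y)_y$, the algorithm outputs
\[
\If(U;V)\le\Phi_{\TM}\triangleq C(\theta\,\mathsf C_f+K\,\mathsf P_f).
\]
Its weight is at most $C(2k+2)(\theta+K)$, which does not depend on $\TM$.

If $\TM$ does not halt, the bound is valid by Theorem~\ref{thm:sound}. If $\TM$ halts, the Gaussian model has $\mathsf P_f=0$ and, by~\eqref{eq:shcost}, $\mathsf C_f\le4Cr^2$. Hence $\Phi_{\TM}<\eta$ there. Quantization completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:region}]
Apply Theorem~\ref{thm:bounded} with $\eta=\Dm/4$, and put $\Lambda=\Phi_{\TM}-\If(X_{\mathcal S};X_{\mathcal T})$. Fix a rational $d\in(0,\Dm/2]$. The minimum of $\Lambda$ over $\mathcal K_{f,n}$ is $0$ if $\TM$ does not halt, and it is at most $-d$ otherwise. Let $\delta=d/(4+8w)$. Moving a vector by $\delta$ changes $\Lambda$ by at most $d/4$. An algorithm as in the first assertion would therefore decide halting.

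In the second assertion, finiteness follows from compactness. Fix a piecewise linear function $\hat f$, with finitely many pieces and rational data, such that $|f(t)-\hat f(t)|\le\delta(1+t)/2$. Replacing $f$ by $\hat f$ moves each information by at most $\delta$. On alphabets of any size $N\ge N(n)$, the modified $\Lambda$ is always at least $-d/4$ if $\TM$ does not halt. If $\TM$ halts, it takes a value at most $-d/2$. It is a semialgebraic function of the joint distribution, so Tarski's decision procedure separates these cases. A computable bound on $N(n)$ would thus decide halting.

Suppose that the third assertion fails for some list. Work in a rational cube containing $\mathcal K_{f,n}$. If $\TM$ does not halt, then $\Lambda\ge-d/4$ at every point of the cube that satisfies the listed inequalities. By compactness, finitely many of them already imply $\Lambda>-d/2$ on the cube, and linear programming can verify this. If $\TM$ halts, no set of valid inequalities implies it. We could therefore enumerate the machines that do not halt, which is impossible.
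\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

In each case we construct a fixed rational linear combination $\Gamma$ of mutual $f$-informations among $U$, $V$ and a few extra variables. For constants $C,\gamma>0$ depending only on $f$, it will have two properties:
\begin{enumerate}
\item[(W1)] $\Gamma\le C\,h(U;V)$ for all random variables;
\item[(W2)] for all sufficiently small $r$, uniformly over games with a perfect strategy, a model as in Lemma~\ref{lem:gauss} can be extended by the extra variables so that $\Gamma\ge\gamma r^2$ and every information in $\Gamma$ is at most $C$.
\end{enumerate}

These properties suffice. By~\eqref{eq:local} and Lemma~\ref{lem:gauss}, we can fix $r$ so small that (W2) applies and $\mathsf C_f\le4f''(1)r^2$. We may also assume that every information in~\eqref{eq:cost} and~\eqref{eq:pen} is at most $1$. Take $C$ to be an integer, and fix a rational $\theta>0$ with $4C\theta f''(1)<\gamma/2$. Choose $\omega$, $k$, the games and $K$ as in Appendix~\ref{app:bounded}, and consider
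\[
C(\theta\,\mathsf C_f+K\,\mathsf P_f)-\Gamma .
\]
If $\TM$ does not halt, this is non-negative by (W1) and Theorem~\ref{thm:sound}. If $\TM$ halts, it is less than $-\gamma r^2/2$ in the Gaussian model, and hence after sufficiently fine quantization. The sum of the absolute values of its coefficients is at most an integer independent of $\TM$. Dividing by that integer gives $\Lambda_{\TM}$.

\medskip\noindent\textbf{Case (a).} Here $\Gamma$ measures the failure of $\If$ to be additive. Let $\phi(t)=tf''(t)$, and let $\kappa$ be its limit. For $s\ge1$, define
\[
f_s(t)=\frac{f(st)-f(s)}s-f'(s)(t-1)=\int_1^t(t-u)\,\phi(su)\,\frac{du}u .
\]
Thus $f_1=f$ and $f_s''(1)=\phi(s)$. We claim that for every $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{eq:fs}
|f_s(t)-\kappa\ell(t)|\le\epsilon\,\ell(t)+C_\epsilon(\sqrt t-1)^2\qquad(s\ge1,\ t\ge0).
\end{equation}
Choose $u_0\ge1$ with $|\phi-\kappa|\le\epsilon$ on $[u_0,\infty)$, and let $\mu=\sup_{u\ge1/2}|\phi(u)-\kappa|$. For $t\ge1/2$, the integral formula bounds the left side of~\eqref{eq:fs} by $\epsilon\ell(t)+2\mu|t-1|\min\{|t-1|,u_0\}$, which is enough. For $t<1/2$, we have $0\le\ell(t)\le1$ and $0\le f_s(t)\le f_s(0)=s^{-1}\int_0^s\phi$. The last quantity is bounded uniformly in $s$, because $\int_0^1\phi=f(0)<\infty$. This proves~\eqref{eq:fs}. Taking $s=1$ and $\epsilon=\kappa/2$ and using Lemma~\ref{lem:breg}, we also see that $I$ is at most a constant multiple of $\If$.

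Let $W$ be an extra variable. Under $p_{WU}p_{WV}$, both copies of $W$ equal $w$ with probability $p(w)^2$. On this event the likelihood ratio is $L_w/p(w)$, where $L_w$ is the likelihood ratio of $(U,V)$ given $W=w$. It is zero when the copies differ. Hence
\begin{equation}\label{eq:Delta}
\Delta\triangleq\If(WU;WV)-\If(W;W)=\sum_wp(w)\,D_{f_{1/p(w)}}\bigl(p_{UV|w}\|p_{U|w}p_{V|w}\bigr).
\end{equation}
Let $h_W(U;V)$ be the average over $w$ of the Hellinger information of $p_{UV|w}$. By~\eqref{eq:fs},
\begin{align*}
|\Delta-\kappa I(U;V|W)|&\le\epsilon I(U;V|W)+C_\epsilon h_W(U;V),\\
|\If(U;V)-\kappa I(U;V)|&\le\epsilon I(U;V)+C_\epsilon h(U;V).
\end{align*}
The chain rule gives $|I(U;V|W)-I(U;V)|\le I(W;UV)$. Comparing $p_{UV|w}$, $p_{U|w}$ and $p_{V|w}$ with their unconditional versions gives
\[
\sqrt{h_W(U;V)}\le\sqrt{h(U;V)}+3\sqrt{h(W;UV)} .
\]
It follows that for every $\epsilon>0$ there is an integer $C'_\epsilon$ with
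\[
|\Delta-\If(U;V)|\le\epsilon\,\If(U;V)+C'_\epsilon\bigl[h(U;V)+\If(W;UV)\bigr].
\]
So (W1) holds, for either sign, with
\[
\Gamma=\pm\bigl(\Delta-\If(U;V)\bigr)-\epsilon\,\If(U;V)-C'_\epsilon\,\If(W;UV).
\]

For (W2), let $W$ be independent of the Gaussian model, and put $\chi(q)=q\,(\phi(1/q)-\phi(1))$ for $0<q\le1$. By~\eqref{eq:Delta} and~\eqref{eq:local},
\[
\Delta-\If(U;V)=\frac{r^2}2\Bigl(\sum_w\chi(p(w))+o(1)\Bigr).
\]
Some law of $W$ makes the sum nonzero. Otherwise, merging two atoms would show that $\chi(q+q')=\chi(q)+\chi(q')$ whenever $q+q'<1$. Continuity and $\chi(1)=0$ would then force $\chi=0$, so $\phi$ would be constant on $[1,\infty)$. Fix such a law, the matching sign, and a sufficiently small rational $\epsilon$. This gives (W2).

\medskip\noindent\textbf{Case (b).} Here we use the CHSH game~\cite{chsh}. Add variables $A'_{ia}$ to the tuple $U$ and variables $B'_{jb}$ to the tuple $V$, where $i,j,a,b\in\{0,1\}$. Set
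\[
\Gamma=\sum_{a\oplus b=ij}\If(A'_{ia};B'_{jb})-\frac{10}3\If(U;V)-K_0\sum_{i}\bigl[\If(A'_{i0};A'_{i1})+\If(B'_{i0};B'_{i1})\bigr],
\]
where the integer $K_0$ is chosen below.

For (W2), replace $T$ by $T\otimes\mathrm{Id}_2/\sqrt2$, and let the projections of the game act on the first factor. Let $A'_{i0}$ and $B'_{j0}$ be obtained from $U$ and $V$ by projecting the second factor onto the lines at angles $i\pi/4$ and $(-1)^j\pi/8$. Use the perpendicular lines for $A'_{i1}$ and $B'_{j1}$. The last sum in $\Gamma$ vanishes. For each of the eight pairs in the first sum, the squared canonical correlations add up to $\frac12r^2\cos^2(\pi/8)$. By~\eqref{eq:local},
\[
\Gamma=\tfrac12f''(1)\,r^2\bigl(2+\sqrt2-\tfrac{10}3+o(1)\bigr),
\]
and $2+\sqrt2>10/3$.

We turn to (W1). Below, $C_1$ denotes constants depending only on $f$. For $t\ge2$, the ratio $f(t)/t^\alpha$ lies between two positive constants. For $t\ge1$, convexity gives $f'(t)\le f(2t)/t\le C_1t^{\alpha-1}$.

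The eight pairs in the first sum are the edges of an $8$-cycle on the extra variables. Let $Q=p_Up_V$ and $L=p_{UV}/Q$. For an edge $e$, let $L_e$ be the conditional expectation of $L$ under $Q$ given its two endpoints, and put
\[
g_e=f(L_e)+f'(L_e)(L-L_e),
\]
with $g_e=f(0)$ when $L_e=0$. Then $\E_Qg_e$ is the mutual $f$-information of the endpoints, and $g_e\le f(L)$.

Call $e$ \emph{active} if $L_e>\beta L$. Suppose that $L\ge2$ and $e$ is inactive. If $L_e\ge1$, then $g_e\le Lf'(L_e)\le C_1\beta^{\alpha-1}f(L)$. If $L_e<1$, then $g_e\le f(0)$. We can thus fix $\beta\in(0,1)$ so that, for all large $\lambda$, every inactive edge satisfies $g_e\le f(L)/48$ on $\{L>\lambda\}$. Let $\mathcal E$ be the event that $L>\lambda$ and at least four edges are active. Then
\begin{equation}\label{eq:chsh}
\sum_e\E_Qg_e\le\frac{19}6\If(U;V)+8\,\E_Q[f(L);L\le\lambda]+8\,\E_Q[f(L);\mathcal E].
\end{equation}
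The middle term is at most a constant, depending on $f$ and $\lambda$, times $h(U;V)$.

Four edges of an $8$-cycle touch at least five vertices. On $\mathcal E$, the active edges therefore touch both members of one of the four pairs $\{A'_{i0},A'_{i1}\}$, $\{B'_{j0},B'_{j1}\}$. There are $16$ possible choices of the two edges responsible. By symmetry, it suffices to consider $e\ni A'_{i0}$ and $e'\ni A'_{i1}$. Let $\mathcal E'$ be the event that $L>\lambda$ and both are active. Let $J$ be the likelihood ratio of the pair $(A'_{i0},A'_{i1})$. Take $\zeta\in(0,\beta)$ and $\lambda\ge2/\zeta$. First,
\[
\E_Q[f(L);\mathcal E',J\ge\zeta L]\le C_1\zeta^{1-\alpha}\,\E_Q[LJ^{\alpha-1};J\ge2]\le C_1\zeta^{1-\alpha}\,\If(A'_{i0};A'_{i1}).
\]
On the rest of $\mathcal E'$, we have $f(L)\le C_1\beta^{-\alpha}f(L_e)$ and $J<\zeta L_{e'}/\beta$. Under $Q$, the triple $(A'_{i0},A'_{i1},V)$ has density $J$ with respect to the product $Q'$ of its three marginals. Hence
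\[
\E_Q[f(L);\mathcal E',J<\zeta L]\le C_1\beta^{-\alpha-1}\zeta\,\E_{Q'}[f(L_e)L_{e'}]\le C_1\beta^{-\alpha-1}\zeta\,\If(U;V).
\]
The last step uses data processing and the fact that $L_{e'}$ averages to $1$ over $A'_{i1}$.

Choose $\zeta$ so small that the $16$ bounds of this second kind contribute at most $\frac16\If(U;V)$ to~\eqref{eq:chsh}. Then fix $\lambda$, and take $K_0$ large enough to absorb the bounds of the first kind. Since $\frac{19}6+\frac16=\frac{10}3$, property (W1) follows. \qed

\subsection{Proof of Theorem~\ref{thm:shannon}}\label{app:shannon}

Let $h_{X_0}(U;V)$ be the average of the Hellinger informations of the two conditional laws of $(U,V)$ given $X_0$. Put
\[
\Sigma=h_{X_0}(U;V)+I(X_0;U)+I(X_0;V).
\]
The triangle inequality and $h\le I$ give
\[
\E\bigl\|\sqrt{p_{UV|X_0}}-\sqrt{p_Up_V}\bigr\|^2\le3\Sigma .
\]
By convexity, $h(U;V)\le3\Sigma$ as well. Hence $h(X_0;UV)\le12\Sigma$. Since $X_0$ is a uniform bit, the likelihood ratio of the pair $(X_0,UV)$ is at most $2$. On $[0,2]$, the function $\ell(t)$ is at most a constant multiple of $(\sqrt t-1)^2$. Therefore
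\begin{equation}\label{eq:bit}
I(X_0;UV)\le C\,\Sigma
\end{equation}
for an absolute integer constant $C$.

Consider the model of Lemma~\ref{lem:gauss} with cross-covariance $T$ or $-T$ according to the value of $X_0$. By~\eqref{eq:test} and Fano's inequality, we can fix $r$, depending only on $\eta$, so that $I(X_0;UV)>\log2-\eta$ in this model. Fix a rational $\theta>0$ with $4C\theta r^2<\eta$. Choose $\omega$, $k$, the games and an integer $K$ from Theorems~\ref{thm:sound} and~\ref{thm:mip}, with $f=\ell$. Let $\mathsf C'$ and $\mathsf P'$ be obtained from $\mathsf C_\ell$ and $\mathsf P_\ell$ by conditioning every term on $X_0$. The variables $X_1,\dots,X_n$ are the $A_{xa}$ and $B_{yb}$, and the algorithm outputs
\[
\Phi_{\TM}=C\bigl[\theta\,\mathsf C'+K\,\mathsf P'+I(X_0;U)+I(X_0;V)\bigr].
\]
Its weight is bounded independently of $\TM$.

If $\TM$ does not halt, apply Theorem~\ref{thm:sound} to each of the two conditional laws and average. This gives $h_{X_0}(U;V)\le\theta\mathsf C'+K\mathsf P'$, and the first assertion follows from~\eqref{eq:bit}. If $\TM$ halts, the signed Gaussian model has $\mathsf P'=I(X_0;U)=I(X_0;V)=0$, and $\mathsf C'\le4r^2$ by~\eqref{eq:shcost}. Hence $\Phi_{\TM}<\eta$, and quantization gives the second assertion. \qed

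\subsection{Details of Example~\ref{ex:list}}\label{app:example}

Only the second item needs an argument. In~\cite[Theorem~1]{ag}, $f$ is continuous and convex on $[0,\infty)$, is four times continuously differentiable on $(0,\infty)$, and has $f(1)=0$. The function $g(t)=t^2f''(t)$ satisfies $g''<0$ and
\[
g(t)+\frac{2(g'(t)-\eta_g)^2}{-g''(t)}\le2\eta_g+(t-1)\ell_g\qquad(t>0)
\]
for constants $\eta_g>0$ and $\ell_g$.

Since $g$ is non-negative and strictly concave, it is positive, so $f$ is regular. Moreover, $tf''(t)=g(t)/t$ decreases strictly to $\kappa=\lim_{t\to\infty}g'(t)\ge0$. If $\kappa\ne\eta_g$, the displayed inequality gives $-g''(t)\ge c/t$ for some $c>0$ and all large $t$. Then $g'(t)\to-\infty$, a contradiction. Hence $\kappa=\eta_g>0$, and condition~(a) of Theorem~\ref{thm:unbounded} holds.

\end{document}
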